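# Approximation thresholds for the largest absolute group Shapley value on a decision tree

Claude

*Autonomous unpublished manuscript*

**Abstract** The baseline group Shapley value measures the importance of a feature group, and it can be evaluated on a decision tree in polynomial time. We ask how close one can get, in polynomial time, to the most important group. We consider one tree with $m$ leaves, one baseline, and groups of unrestricted size. For the largest absolute value, the best possible approximation ratio is $\Theta(\log m\log\log m)$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$. Under the Exponential Time Hypothesis, it is $\Theta(\log m)$ for trees with outputs in $\{0,1\}$, and $\Theta(h)$ as a function of the depth $h$. One algorithm attains all three bounds. It combines an inversion formula for group values with an entropy bound on decision paths. For the largest signed value on a tree with real outputs, no finite ratio is possible unless $\mathrm P=\mathrm{NP}$.

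**Keywords** interpretability, Shapley value, feature group, decision tree, hardness of approximation

## 1 Introduction

Shapley values are a standard way to explain the predictions of tree models, partly because trees allow them to be computed exactly [2]. Xu et al. [1] extended the baseline Shapley value [3] from features to feature groups. They called the result the *BGShapvalue* and gave a polynomial algorithm, BGShapTree, to evaluate it.

An explanation also requires choosing a group. Xu et al. call a group of largest BGShapvalue *salient*. Since there are $2^d$ candidates, they look for one with a greedy beam search, which comes without a guarantee.

One might expect this search to be easy on a single tree, whose output can be maximized by scanning its leaves. However, a BGShapvalue averages over many leaves, and the group controls the weights. In this work, we determine how much this averaging costs. To our knowledge, neither a multiplicative guarantee nor a hardness result was known for this problem on trees. For one tree with $m$ leaves and depth $h$, one baseline, and groups of unrestricted size, our contributions are as follows:

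- We give a polynomial algorithm, *LeafPair*, that approximates the largest absolute BGShapvalue within $\min\{4h+1,\ 5+4\ln m\cdot\ln\ln(eh)\}$, which is $O(\log m\log\log m)$. For outputs in $\{0,1\}$, its ratio is at most $3+6\ln m$.
- We prove that the order $\log m\log\log m$ is optimal, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. Assuming only $\mathrm P\ne\mathrm{NP}$, no ratio $O(\log m)$ is possible.
- Under the Exponential Time Hypothesis (ETH), we prove that the orders $\log m$ and $h$ are optimal for outputs in $\{0,1\}$. Thus the factor $\log\log m$ separates regression trees from binary classifiers.
- We show that the absolute value is necessary. With real outputs, it is NP-complete to decide whether any group has a positive BGShapvalue.

Section 2 derives the inversion formula, and Section 3 presents the algorithm. Section 4 proves the lower bounds. Section 5 discusses related work, and Section 6 concludes.

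## 2 An inversion formula for BGShapvalues

We first fix notation. Let $[d]=\{1,\dots,d\}$ be the feature set, and write $\bar S=[d]\setminus S$. The input consists of an axis-parallel binary tree $f$ with $m\ge2$ leaves, depth $h$ and rational outputs, a target instance $\boldsymbol x^*$, and a baseline $\boldsymbol x'$. Let $v(S)$ be the output of $f$ on the instance that agrees with $\boldsymbol x^*$ on $S$ and with $\boldsymbol x'$ on $\bar S$. The BGShapvalue of $T\subseteq[d]$ is

$$\phi(T)=\sum_{S\subseteq\bar T}\frac{|S|!\,(d-|T|-|S|)!}{(d-|T|+1)!}\,\big(v(S\cup T)-v(S)\big).$$

It can be evaluated exactly in polynomial time [1]. Put $\mathrm{OPT}=\max_T|\phi(T)|$. An algorithm has *ratio* $\rho$ if it always returns a group $T$ with $|\phi(T)|\ge\mathrm{OPT}/\rho$.

Define the *contrast* of a set by

$$g(S)=v(S)-v(\bar S).$$

Let $R_p$ be a random set that contains each feature independently with probability $p$. The following representation is standard [4,5].

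**Lemma 1** For every $T\subseteq[d]$, we have

$$\phi(T)=\int_0^1\mathbb E\big[v(T\cup R_p)-v(R_p\setminus T)\big]\,dp=\int_0^1\mathbb E\,g(T\cup R_p)\,dp.\tag{1}$$

**Proof** The coefficient of $S$ in the definition of $\phi$ equals $\int_0^1p^{|S|}(1-p)^{d-|T|-|S|}dp$, which gives the first equality. The complement of $R_p\setminus T$ is distributed as $T\cup R_{1-p}$. Substituting $1-p$ for $p$ in the subtracted term gives the second. □

So a BGShapvalue is an average of contrasts. This averaging can be undone locally, by a recursion of the same type as that of the Hart–Mas-Colell potential [6].

**Lemma 2** For every $S\subseteq[d]$, we have

$$g(S)=(|\bar S|+1)\,\phi(S)-\sum_{i\in\bar S}\phi(S\cup\{i\}).\tag{2}$$

In particular, one of the groups $S$ and $S\cup\{i\}$, $i\in\bar S$, has absolute BGShapvalue at least $|g(S)|/(2|\bar S|+1)$.

**Proof** The union of independent sets $R_\varepsilon$ and $R_x$ is distributed as $R_{\varepsilon+(1-\varepsilon)x}$. Hence Eq. (1) gives

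$$(1-\varepsilon)\,\mathbb E\,\phi(S\cup R_\varepsilon)=\int_\varepsilon^1\mathbb E\,g(S\cup R_p)\,dp.$$

Both sides are polynomials in $\varepsilon$. Their derivatives at $0$ are

$$-\phi(S)+\sum_{i\in\bar S}\big(\phi(S\cup\{i\})-\phi(S)\big)\qquad\text{and}\qquad-g(S),$$

which proves Eq. (2). The absolute values of its coefficients sum to $2|\bar S|+1$. □

**Example** Let $d\ge2$ and $v(S)=\mathbb I[S=\{1\}]$. Both $\{1\}$ and its complement have absolute contrast $1$, but their BGShapvalues are $1/d$ and $-1/2$. This suggests discounting a contrast by the number of features that must be absent to obtain it.

## 3 Our LeafPair approach

### 3.1 Search over pairs of leaves

Once $\boldsymbol x^*$ and $\boldsymbol x'$ are fixed, each split of $f$ either has a fixed outcome or tests whether a feature belongs to $S$. We contract the fixed splits and the repeated tests. Then $v$ is computed by a *membership tree*, which tests distinct features along each path and has at most $m$ leaves and depth at most $h$. Conversely, every membership tree is an instance with $\boldsymbol x^*=(1,\dots,1)$ and $\boldsymbol x'=(0,\dots,0)$.

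Let leaf $j$ have output $r_j$. Let $P_j$ and $Q_j$ be the sets of features found present and absent on its path. A set $S$ reaches leaf $j$ exactly when $P_j\subseteq S$ and $Q_j\cap S=\emptyset$, as in [1, Theorem 1]. For an ordered pair of leaves, put

$$D_{jj'}=Q_j\cup P_{j'}.$$

Then $S$ reaches $j$ and $\bar S$ reaches $j'$ exactly when $S$ contains $P_j\cup Q_{j'}$ and avoids $D_{jj'}$. We call the pair *compatible* if $P_j\cup Q_{j'}$ and $D_{jj'}$ are disjoint.

**Algorithm 1** LeafPair

1. Find a compatible pair $(j,j')$ that maximizes $|r_j-r_{j'}|/(2|D_{jj'}|+1)$. Let $\lambda$ be the maximum.
2. Set $S=[d]\setminus D_{jj'}$.
3. Among $S$ and the groups $S\cup\{i\}$, $i\in D_{jj'}$, return one of largest absolute BGShapvalue.

The algorithm examines at most $m^2$ pairs and evaluates at most $2h+1$ groups, so it runs in polynomial time. Since $g(S)=r_j-r_{j'}$, Lemma 2 shows that the returned group has absolute BGShapvalue at least $\lambda$. It remains to bound $\mathrm{OPT}/\lambda$.

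### 3.2 Approximation ratio

For $X\subseteq[d]$, let $Z(X)=|D_{jj'}|$, where $j$ and $j'$ are the leaves reached by $X$ and $\bar X$. By the choice of $\lambda$,

$$|g(X)|\le\lambda\,(2Z(X)+1).\tag{3}$$

We bound $Z$ with the leaf-entropy identity from variable-to-fixed length coding [7].

**Lemma 3** For every $T\subseteq[d]$ and $0<p<1$, we have

$$\mathbb E\,Z(T\cup R_p)\le2\min\left\{h,\ \frac{\ln m}{p\ln(e/p)}\right\}.$$

**Proof** The bound $2h$ is immediate. Run the tree on $X=T\cup R_p$, and let $F$ be the number of tested features outside $T$. Each such test is a fresh Bernoulli trial with entropy

$$H(p)=p\ln\frac1p+(1-p)\ln\frac1{1-p},$$

and all other tests are deterministic. By the chain rule, the reached leaf $j$ has entropy $H(p)\,\mathbb EF$. This is at most $\ln m$, so

$$\mathbb E|Q_j|=(1-p)\,\mathbb EF\le\frac{(1-p)\ln m}{H(p)}\le\frac{\ln m}{p\ln(e/p)}.$$

The last step uses $H(p)/(1-p)\ge p\ln(1/p)+p$.

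In the run on $\bar X$, the set $P_{j'}$ again consists of the tested features that are absent from $X$. The same argument therefore bounds $\mathbb E|P_{j'}|$. □

**Theorem 1** LeafPair has ratio at most

$$\min\{4h+1,\ 5+4\ln m\cdot\ln\ln(eh)\}.$$

If all outputs lie in $\{0,1\}$, its ratio is also at most $3+6\ln m$.

**Proof** From Eqs. (1) and (3), every group $T$ satisfies

$$|\phi(T)|\le\lambda\Big(1+2\int_0^1\mathbb E\,Z(T\cup R_p)\,dp\Big).$$

The integral is at most $2h$. Splitting it at $p=1/h$ and applying Lemma 3, it is also at most

$$2+2\ln m\int_{1/h}^1\frac{dp}{p\ln(e/p)}=2+2\ln m\cdot\ln\ln(eh).$$

This proves the first claim.

Now let the outputs lie in $\{0,1\}$, so that $\mathrm{OPT}\le1$. We may assume that some compatible pair has $r_j\ne r_{j'}$, since otherwise $\phi\equiv0$. Let $z$ be the least $|D_{jj'}|$ among such pairs, so that $\lambda=1/(2z+1)$. If $z=0$, then $\lambda\ge\mathrm{OPT}$. If $z\ge1$, each such pair is reached with probability at most $(1-p)^z$. A union bound gives

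$$|\phi(T)|\le\int_0^1\min\{1,m^2e^{-pz}\}\,dp\le\frac{1+2\ln m}{z}\le(3+6\ln m)\lambda.\qquad\square$$

Since $h<m$, the ratio is always $O(\log m\log\log m)$.

## 4 Matching lower bounds

The double logarithm in Theorem 1 comes from applying the entropy bound separately at each scale of $p$. We show that a single tree can exhaust this bound at many scales at once.

### 4.1 Tools for the reductions

We use the PCP theorem [8,9], with its error reduced by expander walks [10], in the following form.

**Proposition 1** From a 3-CNF formula with $n$ clauses, one can compute in polynomial time an integer $a$ with $\log_2n\le a=O(\log n)$, and truth tables of $N=2^a$ predicates $\Gamma_0,\dots,\Gamma_{N-1}$. Each predicate reads at most $a$ variables from a common set of Boolean variables, and the following hold:

- If the formula is satisfiable, some assignment satisfies every predicate.
- Otherwise, every assignment satisfies at most $N/n$ predicates.

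Duplicating all predicates lets us increase $a$ to any larger value of order $\log n$. We assume throughout that $n$ is sufficiently large.

For a membership tree $u$ with nonnegative outputs, put

$$\Psi(T)=\int_0^1\mathbb E\,u(T\cup R_p)\,dp.$$

The next lemma lets us work with $\Psi$ in place of $\phi$.

**Lemma 4** Let $0\le u\le U$, let $B$ be a nonempty set of new features, and set $v(S)=\mathbb I[B\subseteq S]\,u(S)$. Then $\phi(T)=\Psi(T)$ whenever $B\subseteq T$, and every $T$ satisfies

$$|\phi(T)|\le\max\{\Psi(T),\ U/(|B|+1)\}.$$

**Proof** The first expression in Eq. (1) is a difference of two nonnegative integrals. The first integral is at most $\Psi(T)$, with equality if $B\subseteq T$. The second is at most $U\int_0^1p^{|B|}dp$, and it vanishes if $T$ meets $B$. □

We call $B$ a *guard*. Testing it before $u$ adds $|B|$ to the depth and to the number of leaves.

The next lemma shows that one random present feature is enough to scramble a sum of indices.

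**Lemma 5** Consider a block of features indexed by $1,\dots,W$, of which $s$ belong to $T$, and let $M$ divide $W$. Condition on exactly $j\ge1$ other features of the block belonging to $R_p$, where $s+j\le W/2$. Then the sum of the indices of the block features in $T\cup R_p$ takes each residue modulo $M$ with probability at most $2/M$.

**Proof** The $j$ features form a uniformly random subset of the block features outside $T$. Reveal them in random order. Given the first $j-1$, the last is uniform among $W-s-j+1>W/2$ indices. Each residue class contains at most $W/M$ of these. □

### 4.2 Trees with real outputs

**Theorem 2** The following statements hold even if the ratio is required only for large $m$.

1. There is a constant $\gamma>0$ such that no polynomial algorithm has ratio $\gamma\log m\log\log m$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.
2. For every constant $C$, no polynomial algorithm has ratio $C\log m$, unless $\mathrm P=\mathrm{NP}$.

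Both statements follow from one reduction.

**Proposition 2** Let $a$ be as in Proposition 1, and let $L$ be an integer with $2a\le L\le\sqrt n/3$. In time $2^{O(L)}$, one can construct a tree with $2^L\le m\le2^{14L}$ leaves such that:

- If the formula is satisfiable, some group has $\phi(T)\ge L\ln(L/a)/200$.
- Otherwise, $|\phi(T)|\le3$ for every group.

The tree first estimates the scale of $p$. It then tests as many features as the entropy bound allows at that scale, and uses the outcomes to select a predicate. A group can steer the tree along one path, but this earns only a constant. Any random departure from that path makes the selected predicate nearly uniform.

**Proof** *Construction.* For each integer $\tau$ with $N\le\tau<2^L$, define

$$t=N\lfloor\tau/N\rfloor,\qquad k=\lceil L/\log_2t\rceil,\qquad W=kt.$$

Both $k$ and $W$ depend on $\tau$ only through $t$. We have

$$t\le\tau<2t,\qquad k\le L<t,\qquad k\log_2t\le2L,\qquad N\mid W,\qquad 2k\le W/2.$$

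The features are $\alpha_0,\dots,\alpha_{2^L-1}$, then $\beta_1,\dots,\beta_{L2^L}$, and one feature for each variable of the predicates. A variable is true when its feature is present. The tree $u$ proceeds as follows.

1. Test $\alpha_0,\alpha_1,\dots$ until a present feature $\alpha_\tau$ is found. Output $0$ if there is none or if $\tau<N$.
2. Test $\beta_1,\dots,\beta_W$ in order. Output $0$ as soon as $2k+1$ of them have been found present.
3. Let $\sigma$ be $\tau$ plus the sum of the indices of the present features from Step 2, reduced modulo $N$. Test the variables of $\Gamma_\sigma$. Output $W$ if it holds, and $0$ otherwise.

Finally, add a guard $B$ of size $L2^L$, which is at least every output.

*Size.* An outcome of Step 2 is determined by the features found present. For each $\tau$, the number of outcomes is therefore at most

$$(W+1)^{2k+1}\le t^{6k}\le2^{12L}.$$

Hence $2^L\le m\le2^L\cdot2^{12L}\cdot2^a+1+L2^L\le2^{14L}$. The tree can be written down in time $2^{O(L)}$.

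*Satisfiable case.* Let $T$ consist of $B$ and the true variables of an assignment satisfying all predicates. Fix $\tau$ and let $p\le1/t$. On input $T\cup R_p$, the three steps behave as follows.

- Step 1 selects $\tau$ with probability $p(1-p)^\tau\ge p(1-1/t)^{2t}\ge p/16$.
- Step 2 is passed with probability at least $1/2$, by Markov's inequality and $pW\le k$.
- None of the variables read in Step 3 belongs to $R_p$ with probability at least $1-a/N\ge1/2$. In that event, the predicate holds.

The steps read disjoint features. So the contribution of $\tau$ to $\Psi(T)$ is at least

$$W\int_0^{1/t}\frac p{64}\,dp=\frac{k}{128\,t}\ge\frac{L}{128\,\tau\log_2\tau}.$$

Summing over $\tau$ and applying Lemma 4, we obtain

$$\phi(T)\ge\frac L{128}\int_N^{2^L}\frac{dx}{x\log_2x}=\frac{\ln2}{128}\,L\ln\frac La\ge\frac{L\ln(L/a)}{200}.$$

*Unsatisfiable case.* Fix any group $T$. We split $\Psi(T)$ according to whether the selected feature $\alpha_\tau$ belongs to $T$.

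First consider $\alpha_\tau\notin T$. Each such $\tau$ is selected with probability at most $p(1-p)^\tau\le p(1-p)^t$. Condition on the status of all features other than the $\alpha$'s. The $N$ values of $\tau$ that share a given $t$ have the same outcome in Step 2, and their labels $\sigma$ run through all residues. So at most $N/n$ of them lead to a nonzero output. Writing $t=iN$, their total contribution is at most

$$\frac Nn\,W\int_0^1p(1-p)^t\,dp\le\frac{NW}{nt^2}\le\frac{L}{ni}.$$

The sum over $1\le i<2^L/N$ is at most $L^2/n$.

Next consider $\alpha_\tau\in T$. Then $\tau$ is the least index with this property, so $\tau$, $k$ and $W$ are fixed. We bound the probability of selecting $\tau$ by $1$. Let $s$ be the number of features among $\beta_1,\dots,\beta_W$ that lie in $T$. We may assume $s\le2k$, since otherwise the output is $0$. Let $J$ count the remaining features of this block that lie in $R_p$. For $0\le j\le W-s$, the beta integral gives

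$$\int_0^1\Pr[J=j]\,dp=\frac1{W-s+1}\le\frac2W.$$

The event $J=0$ therefore contributes at most $2$. For $1\le j\le2k-s$, Lemma 5 shows that, given $J=j$, each label has probability at most $2/N$. For fixed $p$, the variables are independent of this label, so Step 3 succeeds with probability at most $2/n$. These values of $j$ together contribute at most

$$2k\cdot W\cdot\frac2W\cdot\frac2n\le\frac{8L}n.$$

Larger values of $j$ give output $0$.

Altogether, $\Psi(T)\le2+(L^2+8L)/n\le3$. Lemma 4 gives $|\phi(T)|\le3$. □

**Proof of Theorem 2** Suppose an algorithm has ratio less than $L\ln(L/a)/600$ on this tree. Then the formula is satisfiable exactly when the returned group has $|\phi(T)|>3$, and this can be checked in time polynomial in the size of the tree.

For the first statement, take $L=a^2$. The gap is $L\ln L/1200=\Omega(\log m\log\log m)$, and the total running time is $n^{O(\log n)}$.

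For the second, take $L=\mu a$ for an integer constant $\mu\ge2$. The running time is polynomial, and the gap is at least $(\ln\mu/8400)\log_2m$. The constant $\mu$ can be arbitrarily large. □

### 4.3 Trees with binary outputs

ETH implies that 3SAT with $n$ clauses cannot be solved in time $2^{o(n)}$ [11]. This lets us use exponentially large trees of small depth.

**Theorem 3** Assume ETH. There is a constant $\gamma>0$ such that no polynomial algorithm has ratio $\gamma h$ or $\gamma\log m$ on trees with outputs in $\{0,1\}$, even if the ratio is required only for large $h$ and $m$.

**Proof** Put $b=\lceil\frac12\log_2n\rceil$ and $W=2^b$. Increase $a$ so that $a=b\ell$ for an integer $\ell$. Then $N=W^\ell$, and $\ell$ is bounded by an absolute constant.

Take $\ell$ blocks of $W$ features. Represent each variable by a bundle of $a$ further features, and regard it as true when its whole bundle is present.

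The tree $u$ tests all blocks, and outputs $0$ if some block has more than $W/2$ present features. Otherwise, each block supplies a digit, namely the sum of its present indices modulo $W$. The $\ell$ digits form a label $\sigma\in\{0,\dots,N-1\}$. The tree then tests the bundles needed for $\Gamma_\sigma$ and outputs its truth value.

Add a guard of size $W$. The depth is at most $(\ell+1)W+a^2$, so $\log_2m\le h=O(W)$. The construction takes time $2^{O(\sqrt n)}$.

Suppose the formula is satisfiable. Let $T$ consist of the guard and the bundles of the true variables in an assignment satisfying all predicates. Let $p\le1/(8\ell)$. By Markov's inequality, some block is rejected with probability at most $2p\ell\le1/4$. Some false variable of the selected predicate becomes true with probability at most $ap^a\le1/4$. Hence $\phi(T)\ge1/(16\ell)$.

Suppose the formula is unsatisfiable, and fix $T$. If $T$ contains more than half of a block, then $\Psi(T)=0$. Otherwise, the probability that some block has no present feature outside $T$ is at most $\ell(1-p)^{W/2}$, whose integral is at most $2\ell/W$.

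Now condition on any block counts for which no block is rejected and each has a present feature outside $T$. The digits are independent, so Lemma 5 bounds the probability of each label by $(2/W)^\ell=2^\ell/N$. The selected predicate then holds with probability at most $2^\ell/n\le2^\ell/W$. By Lemma 4,

$$|\phi(T)|\le(2\ell+2^\ell)/W.$$

The gap between the two cases is $\Omega(W)$. For small enough $\gamma$, an algorithm with either stated ratio would thus decide 3SAT in time $2^{O(\sqrt n)}$. □

These instances have $f(\boldsymbol x^*)=f(\boldsymbol x')$. For binary outputs this is unavoidable, since otherwise the full group attains the largest possible absolute value $1$.

### 4.4 Signed values and prescribed sizes

Xu et al. [1] rank groups by their signed value. For that objective, no multiplicative guarantee is possible.

**Theorem 4** It is NP-complete to decide whether a single tree with rational outputs has a group with $\phi(T)>0$. Hence no polynomial algorithm approximates $\max_T\phi(T)$ within any finite factor, unless $\mathrm P=\mathrm{NP}$.

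**Proof** Membership in NP follows because $\phi(T)$ can be evaluated in polynomial time.

For hardness, apply Proposition 2 with $L=2a$. For large $n$, a satisfiable formula gives a group with $\phi(T)>6$. By Eq. (1), unused features do not affect $\phi$. After doubling the number of features, we may therefore assume that this group has $|T|\le d/2$. Define

$$v'(S)=v(S)-3(d+1)\,\mathbb I[S\ne\emptyset].$$

This function has a tree with at most $m+d$ leaves, because only the leaf reached by $\emptyset$ needs further tests. By Eq. (1), its BGShapvalue on a nonempty group is

$$\phi'(T)=\phi(T)-\frac{3(d+1)}{d-|T|+1}.$$

The subtracted term is always at least $3$, and it is less than $6$ when $|T|\le d/2$. Also $\phi'(\emptyset)=0$. So the maximum of $\phi'$ is positive if the formula is satisfiable, and zero otherwise. □

The experiments in [1] prescribe the group size $\lceil0.3d\rceil$. Theorems 2–4 remain true under this constraint. Indeed, add unused features until $d$ is four times its original value. Every original group can then be padded to the prescribed size without changing its value. Theorem 1 does not cover prescribed sizes, as LeafPair returns a group that omits at most $2h$ features.

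## 5 Related work

The BGShapvalue is the generalized Shapley value of Marichal et al. [12], applied to the baseline game. It is also known as the Shapley group value [13] and the merge Shapley value [14]. Flores et al. [13] proposed it as an objective for selecting groups. Complexity studies of Shapley explanations, such as [15], concern the evaluation of attributions, which is tractable in our setting.

The closest approximation results are those of Becker et al. [16]. They maximize the group Shapley value under a size budget $k$ in influence-spreading games. They achieve a fraction $(1-1/e)/k-\varepsilon$ of the optimum, and they rule out ratios subpolynomial in the network size under Gap-ETH. Their games are monotone, so the unrestricted problem is trivial there. The game of a tree need not be monotone, and its unrestricted problem has the thresholds established above.

Marichal and Mathonet [5] showed that Banzhaf group values retain exactly the information in the contrast $g$. Lemmas 1 and 2 give the corresponding fact for Shapley group values. Our algorithm depends on the locality of Eq. (2). Li et al. [17] use half the contrast, for a different game on trees, as an objective for ranking features. They show that linear attributions to individual features are unreliable for optimizing it.

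The entropy identity in Lemma 3 is classical [7]. The first two steps of the tree in Proposition 2 follow the idea of universal variable-to-fixed length codes [18], in which one parsing tree serves many Bernoulli sources.

## 6 Conclusion

Under the stated complexity assumptions, this work determines up to constant factors how well the largest absolute BGShapvalue can be approximated on one tree with groups of unrestricted size. The ratio is $\Theta(\log m\log\log m)$ for real outputs, $\Theta(\log m)$ for binary outputs, and $\Theta(h)$ in terms of depth. A search over pairs of leaves attains all three.

Three questions remain open. The first is whether the $\log m\log\log m$ lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone. The others concern the optimal ratios for prescribed group sizes and for forests, where our lower bounds apply but our upper bounds do not.

## References

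1. Xu F, Zhou Z J, Ni J, Gao W. Interpretation with baseline Shapley value for feature groups on tree models. Frontiers of Computer Science, 2025, 19(5): 195316
2. Lundberg S M, Erion G, Chen H, et al. From local explanations to global understanding with explainable AI for trees. Nature Machine Intelligence, 2020, 2(1): 56–67
3. Sundararajan M, Najmi A. The many Shapley values for model explanation. In: Proceedings of ICML. 2020
4. Owen G. Multilinear extensions of games. Management Science, 1972, 18(5): 64–79
5. Marichal J L, Mathonet P. Influence and interaction indexes for pseudo-Boolean functions: a unified least squares approach. arXiv:1201.3543
6. Hart S, Mas-Colell A. Potential, value, and consistency. Econometrica, 1989, 57(3): 589–614
7. Jelinek F, Schneider K. On variable-length-to-block coding. IEEE Transactions on Information Theory, 1972, 18(6): 765–774
8. Arora S, Safra S. Probabilistic checking of proofs: a new characterization of NP. Journal of the ACM, 1998, 45(1): 70–122
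9. Arora S, Lund C, Motwani R, Sudan M, Szegedy M. Proof verification and the hardness of approximation problems. Journal of the ACM, 1998, 45(3): 501–555
10. Impagliazzo R, Zuckerman D. How to recycle random bits. In: Proceedings of FOCS. 1989, 248–253
11. Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 2001, 63(4): 512–530
12. Marichal J L, Kojadinovic I, Fujimoto K. Axiomatic characterizations of generalized values. Discrete Applied Mathematics, 2007, 155(1): 26–43
13. Flores R, Molina E, Tejada J. The Shapley group value. arXiv:1412.5429
14. Kępczyński P, Skibski O. Sequential elimination and Union Shapley value for group assessment in coalitional games. arXiv:2505.21122
15. Marzouk R, Bassan S, Katz G, de la Higuera C. On the computational tractability of the (many) Shapley values. arXiv:2502.12295
16. Becker R, D'Angelo G, Gilbert H. Maximizing influence-based group Shapley centrality. arXiv:2003.07966
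17. Li W, Yu Y, Low B K H. TreeGrad-Ranker: feature ranking via $O(L)$-time gradients for decision trees. arXiv:2602.11623
18. Lawrence J C. A new universal coding scheme for the binary memoryless source. IEEE Transactions on Information Theory, 1977, 23(4): 466–472
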